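# Sharp Worst-Case Limits on Smoothing the Free Horizon in Contraction-Based NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based Nonlinear Model Predictive Control (NMPC) uses a function $W$ that can be reduced by a factor $\gamma$ within $N$ steps, and lets the optimizer choose when $W$ is evaluated. Its cost is thus a minimum over an integer horizon. This paper asks how far that minimum can be smoothed while keeping stability for every system with given $\gamma$ and $N\ge2$, whatever its overshoot. The data are continuous, the constraint sets are compact, contracting sequences cost at most a multiple of $W$, and the stage cost has a small constant weight. For a power mean of exponent $-p$ over the fixed horizon $N$, suitable weights exist if $\gamma^p<(N-1)^{N-1}/N^N$, and none exist above this threshold. For every $p>0$, the shortest suitable horizon is within $3N/2$ of $N\lambda_N/(p\ln(1/\gamma))$, with an explicit constant $\lambda_N$ of order $\ln N$. Among all continuous, monotone and homogeneous replacements of the minimum, no convex one works at any horizon, and power means need the least curvature (on a logarithmic scale) up to a constant factor.

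**Keywords:** Model Predictive Control, Finite-Step Lyapunov Functions, Smoothing, Short Prediction Horizon.

## 1 Introduction

Stability proofs in NMPC usually rest on terminal ingredients [9] or on a prediction horizon that is long compared with the transients of the system [5, 6]. A good terminal cost shortens that horizon [7], but it has to be designed first. Contraction-based formulations start from less information. They require that some positive definite function $W$ can always be reduced by a factor $\gamma<1$ within $N$ steps. In between, $W$ may overshoot.

The obstacle is that a receding-horizon controller can plan a contraction at every instant and never carry it out. One remedy is to impose a contraction constraint and then either apply several moves or remember the level to be reached [4, 8, 11]. Recent distributed schemes also use such a constraint [12]. Alamir [1, 2] removed the constraint by making the horizon a decision variable. The cost in [1] is the smallest of the $N$ costs obtained by stopping the prediction after $1,\dots,N$ steps, and an internal controller state adjusts the weight of the stage cost. To avoid the integer variable, [1] also proposes a two-stage procedure, which was adopted in [13].

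Schemes with a single fixed horizon have needed more. With the usual sum of stage costs, the horizon certified in [11, Theorem 22] grows without bound with the overshoot. The formulation of [3] keeps a short horizon, but it assumes that the contraction ends at a steady state, and it gives practical stability.

This raises a question that does not appear to have been studied: *how much of the minimum in [1] is needed for stability?* Here the minimum is replaced by a function $F$ of the stopping costs over a fixed horizon $M$. The controller has no memory and applies only its first move. Call $F$ *safe* if it stabilizes every system satisfying the assumptions of Section 2 with the given pair $(N,\gamma)$, once the stage cost has a small enough weight. These assumptions include a bound on the cost of contracting sequences that is not made in [1]. The answer has three parts.

1. For power means of exponent $-p$ and $M=N$, the threshold for the existence of safe weights is $\gamma^p=(N-1)^{N-1}/N^N$ (Proposition 1).
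2. Every $p>0$ works with a long enough horizon, independent of the overshoot. The shortest such horizon, over all weights, is determined to within $3N/2$ steps (Proposition 2).
3. Every safe $F$ that is continuous, monotone and homogeneous is nonconvex, and its curvature on a logarithmic scale obeys a trade-off with the horizon. Power means attain this trade-off up to an absolute factor (Proposition 3).

The negative statements concern the worst case. They are witnessed by smooth scalar systems with quadratic costs, three input values and possibly large overshoot. A particular system may tolerate more smoothing.

Two ideas are borrowed. Proving a condition sharp by realizing a worst-case cost sequence in a purpose-built system follows Grüne [5], who treated additive costs. The last part of the proof of Proposition 3 compares $F$ on nested index sets, as Samakhoana and Grimmer [14] do to bound the error of smooth approximations of a maximum. Here closeness to the minimum is not assumed, and the restrictions on $F$ come from closed-loop stability.

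Section 2 gives the notation and assumptions, and Section 3 contains the formulation and the results. Section 4 discusses implementation. Section 5 gives an example on which the two-stage procedure of [1] stalls while the smoothed formulation converges. Section 6 concludes.

## 2 Definitions and notation

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb G,\quad u_k\in\mathbb U. \tag{1}$$
The state reached from $x$ after $\ell$ moves of a sequence $\mathbf u$ is written $\mathbf x^{\mathbf u}_\ell(x)$. The sequence is *admissible* if its moves lie in $\mathbb U$ and these states lie in $\mathbb G$. For a stage cost $L$, put
$$\Phi(x,\mathbf u,q):=\sum_{\ell=1}^qL(\mathbf x^{\mathbf u}_\ell(x),\mathbf u_\ell). \tag{2}$$
An integer $N\ge2$ and a factor $\gamma\in(0,1)$ are fixed throughout.

**Assumption 1.** The sets $\mathbb G$ and $\mathbb U$ are compact, and $\mathbb G$ is a neighborhood of the origin. The maps $f$, $W$, $L$ are continuous, $W$ is positive definite, and $L(x,u)\ge Q(x)$ for a continuous positive definite $Q$.

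**Assumption 2.** There is $C>0$ such that every $x\in\mathbb G$ has an admissible sequence $\mathbf u$ of some length $\ell\in\{1,\dots,N\}$ with
$$W(\mathbf x^{\mathbf u}_\ell(x))\le\gamma W(x),\qquad \Phi(x,\mathbf u,\ell)\le CW(x). \tag{3}$$

Such a sequence is called *contracting*. Data $(f,\mathbb G,\mathbb U,W,L)$ satisfying both assumptions are called a *plant*. The constant $C$ measures the overshoot and may differ from one plant to another. Assumption 2 implies that every admissible sequence can be prolonged.

**Remark 1.** The first inequality in (3) is the contraction property of [1]. The second is a cost controllability condition of the kind used in [3, 5]. Since $L$ is bounded, it is a restriction only near the origin. If one only knows that $\Phi\le\omega(W(x))$ for some $\omega\in\mathcal K_\infty$, it can be enforced by replacing $L$ with $\min\{L,K\omega^{-1}(L)\}$, which gives $C=NK$. For large $K$, this changes $L$ only where $L$ is small.

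Given a constant $z>0$, the cost of stopping after $q$ steps is
$$J_q(x,\mathbf u):=z\,\Phi(x,\mathbf u,q)+W(\mathbf x^{\mathbf u}_q(x)). \tag{4}$$

An *aggregator* of horizon $M$ is a continuous map $F:[0,\infty)^M\to[0,\infty)$ that is nondecreasing in each argument and satisfies $F(tw)=tF(w)$ for $t>0$ and $F(\mathbf 1)>0$. Infinite arguments are handled by truncating all entries at $K$ and letting $K\to\infty$. This extension is monotone, homogeneous and continuous along nondecreasing sequences. Note that $F(w)\ge F(\mathbf 1)\min_qw_q$.

The main examples are the *soft minima* of exponent $p>0$:
$$F(w)=\Bigl(\sum_{q=1}^Ma_qw_q^{-p}\Bigr)^{-1/p}. \tag{5}$$
The weights $a_q\ge0$ are not all zero, and $F$ is extended by continuity to vanishing arguments.

To compare general aggregators, take $w\in(0,\infty)^M$, multiply some subset of its entries by $e^t$, and let $\varphi(t)$ be the logarithm of the resulting value of $F$. The aggregator has *sharpness at most* $p\ge0$ if $\varphi(t)+pt^2/8$ is convex for every $w$ and every subset.

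For (5), one has $\varphi''=-p\theta(1-\theta)$ with $\theta=\theta(t)\in[0,1]$, so the sharpness is at most $p$. A convex aggregator has sharpness $0$. Indeed, on the open orthant it is a supremum of linear forms with nonnegative coefficients, and $t\mapsto\ln(Ae^t+B)$ is convex.

Finally, put $\psi(\tau):=\tau/(e^\tau-1)$, with $\psi(0):=1$, and define for $\nu>0$
$$\lambda_\nu:=\min_{\tau\ge0}\,[\tau+\nu\psi(\tau)]. \tag{6}$$
One has $\lambda_2=2$, because $\tau+2\psi(\tau)=\tau\coth(\tau/2)$, and $\lambda_3\approx2.746$. In general,
$$\ln N<\lambda_N\le2\ln(N+1).$$
The upper bound comes from $\tau=\ln(N+1)$. For the lower bound, $\tau\le\ln N$ implies $N\psi(\tau)\ge N\psi(\ln N)>\ln N$.

## 3 The smoothed formulation

For an aggregator $F$ and a state $x\in\mathbb G$, consider the problem
$$V(x):=\min\bigl\{F\bigl(J_1(x,\mathbf u),\dots,J_M(x,\mathbf u)\bigr)\ :\ \mathbf u\in\mathbb U^M\text{ admissible}\bigr\}. \tag{7}$$
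The admissible set is nonempty and compact, so a minimizer exists. The feedback applies its first move. For $M=N$ and $F=\min$, this is the problem of [1] with a frozen internal state and the cost divided by the penalty on $W$.

**Definition.** $F$ is *safe* if every plant has some $\bar z>0$ with the following property. For all $z\in(0,\bar z]$ and every choice of minimizers in (7), the origin is asymptotically stable in closed loop and attracts all of $\mathbb G$.

The analysis starts with a sufficient condition and a necessary condition for safety.

Let $M\ge N$ and $m:=\lfloor M/N\rfloor$. To any integers $0=t_0<t_1<\dots<t_m$ with gaps at most $N$, associate the vector of length $M$ that has entry $\gamma^i$ at position $t_i$, for $i=1,\dots,m$, and $\infty$ elsewhere. Let $\Gamma$ be the largest value of $F$ on these vectors.

**Lemma 1.** **If** $\Gamma<\infty$ and there is $\rho<1$ such that
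$$\min\{F(w_2,\dots,w_M,\infty),\ \Gamma w_1\}\le\rho F(w)\qquad\forall w\in(0,\infty)^M, \tag{8}$$
**then** $F$ is safe. More precisely, with $\kappa:=1+zC(\gamma^{-1}+\dots+\gamma^{-m})$, every closed-loop trajectory satisfies
$$V(x_{k+1})\le\kappa\rho V(x_k),\qquad L(x_{k+1},u_k)\le\frac{\kappa\Gamma}{zF(\mathbf 1)}(\kappa\rho)^kW(x_0). \tag{9}$$

*Proof.* From any $x\in\mathbb G$, concatenate $m$ contracting sequences and prolong the result to length $M$. If the $i$-th sequence ends at time $t_i$, then (3) gives
$$J_{t_i}\le\bigl[\gamma^i+zC(1+\gamma+\dots+\gamma^{i-1})\bigr]W(x)\le\kappa\gamma^iW(x).$$
By monotonicity and homogeneity, this candidate costs at most $\kappa\Gamma r$ for every $r>W(x)$. Hence $V(x)\le\kappa\Gamma W(x)$.

Let $w$ be the vector of stopping costs of the sequence chosen at $x_k$. Two candidates are available at $x_{k+1}$:

- The one just constructed costs at most $\kappa\Gamma W(x_{k+1})\le\kappa\Gamma w_1$.
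- The shifted sequence, prolonged by one move, has $J_q\le w_{q+1}$ for $q<M$. It therefore costs at most $F(w_2,\dots,w_M,\infty)$.

Inequality (8) extends to vectors with zero entries, by applying it to $w+\eta\mathbf 1$ and letting $\eta\downarrow0$. This proves the first part of (9).

Every $w_q$ is at least $zL(x_{k+1},u_k)$, so $V(x_k)\ge zF(\mathbf 1)L(x_{k+1},u_k)$. This gives the second part. For small $z$ one has $\kappa\rho<1$, and asymptotic stability follows from (9) and Assumption 1. $\square$

The next lemma turns finite graphs into plants.

**Lemma 2.** Consider a finite directed graph with a sink of value $0$, whose other vertices have distinct positive values. Each of these vertices has one to three outgoing arcs, one of which is marked. **If** the marked arcs lead from every value $v>0$ to a value below $\gamma v$ in at most $N$ steps, **then** there is a scalar plant with $\mathbb U=\{0,1,2\}$ and $W=L=x^2$ whose transitions from the states $\sqrt v$ are exactly those of the graph. Its map $f$ is smooth in $x$ and vanishes near $x=0$.

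*Proof.* List the successors of $v$ as $v^0,v^1,v^2$, with repetitions if needed, where $v^0$ is the marked one. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. Put $\chi_1(t)=\chi_2(t)=\chi_0(2t)$ and
$$f(x,u):=\sum_{v>0}\sqrt{v^u}\;\chi_u\Bigl(\frac{x-\sqrt v}{r}\Bigr).$$
Take $r>0$ so small that the intervals $[\sqrt v-2r,\sqrt v+2r]$ are disjoint and exclude $0$. Any interval $\mathbb G=[-R,R]$ containing all the points $\sqrt v$ is invariant.

If $|x-\sqrt v|\le r$, the constant input $0$ follows the marked arcs. For small $r$, it reaches a value at most $\gamma x^2$ within $N$ steps. The cost bound in (3) holds because such $x$ are bounded away from $0$. At every other $x$, one has $f(x,1)=0$, so (3) holds with $\ell=1$. $\square$

For $w\in(0,\infty]^M$ and $j\in\{1,\dots,M\}$, define $T_jw\in(0,\infty]^M$ by
$$(T_jw)_q:=\begin{cases}w_{q+1}&\text{if }q<j,\\ \gamma^iw_j&\text{if }q=j-1+iN\text{ with }i\ge1,\\ \infty&\text{otherwise.}\end{cases} \tag{10}$$
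This is what the controller sees one step later if it follows the plan $w$ up to its $j$-th state and then performs slow contractions with very large overshoot.

**Lemma 3.** **If** $F$ is safe, **then**
$$\min_{1\le j\le M}F(T_jw)\le F(w)\qquad\forall w\in(0,\infty]^M. \tag{11}$$
When (11) fails, some plant of the form given by Lemma 2 has a nonzero state that the closed loop never leaves, for all sufficiently small $z$.

*Proof.* Suppose that $F(w)<F(T_jw)$ for all $j$. By truncation, $w$ may be taken finite.

Create vertices $v_1,\dots,v_M$ with values $w_1,\dots,w_M$, arcs $v_j\to v_{j+1}$, and a loop at $v_1$. Join each $v_j$ to the sink by a marked path through $M$ new vertices. Give the $l$-th of these the value $\tilde\gamma^iw_j$ if $l=iN$, and the value $K$ otherwise. For $\tilde\gamma<\gamma$ and $K>\gamma^{-1}\max_jw_j$, the marked arcs have the contraction property required in Lemma 2.

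Consider the paths of length $M$ from $v_1$. The path that takes the loop once and then visits $v_2,\dots,v_M$ has value vector $w$. A path that does not start with the loop enters the marked path of some $v_j$. Its value vector increases to $T_jw$ as $\tilde\gamma\uparrow\gamma$ and $K\uparrow\infty$. Thus $\tilde\gamma$ and $K$ can be fixed so that all these paths have a strictly larger value of $F$ than $w$.

These finitely many strict inequalities survive a small perturbation that makes the values distinct. They also survive the addition of $z\Phi$ for small $z$. In the plant given by Lemma 2, every minimizer at $v_1$ therefore starts with the loop. $\square$

For geometric weights, the two conditions meet.

**Corollary 1.** Let $M\ge N$, $m=\lfloor M/N\rfloor$ and $s\in(0,1)$. Define $\rho>0$ by
$$\rho^p:=s\Bigl(1+\frac1D\Bigr),\qquad D:=\sum_{i=1}^m(s^N\gamma^{-p})^i. \tag{12}$$
The soft minimum with weights $a_q=s^q$ is safe and satisfies (9) **if** $\rho<1$. It is not safe **if** $\rho>1$.

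*Proof.* Since $t_i\le iN$ and $s<1$, the maximum defining $\Gamma$ is attained for $t_i=iN$. Hence $\Gamma^{-p}=D$ and $F(T_1w)=\Gamma w_1$. Moreover,
$$F(w)^{-p}=\frac sD(\Gamma w_1)^{-p}+s\,F(w_2,\dots,w_M,\infty)^{-p}.$$
This gives (8), with equality when the two terms in its minimum coincide. Lemma 1 settles the case $\rho<1$.

Now take $w=(1,\infty,\dots,\infty,w_M)$, with $w_M$ chosen so that the two terms coincide. Then $F(T_1w)=F(T_Mw)=\rho F(w)$, and $F(T_jw)=\infty$ for all other $j$. So (11) fails if $\rho>1$. $\square$

Arbitrary weights are handled through a dual form of (11). Put
$$\sigma:=\gamma^{-p/N},\qquad b_q:=a_q\sigma^q,\qquad B_q:=\sum_{i\ge0}b_{q+iN},$$
with $b_q:=0$ outside $\{1,\dots,M\}$.

**Lemma 4.** **If** the soft minimum (5) is safe, **then** there are numbers $\sigma=\sigma_1\ge\sigma_2\ge\dots\ge0$, with $\sigma_q=0$ for $q>M$, such that
$$b_q\le\sigma_qb_{q-1}+(\sigma_q-\sigma_{q+1})B_{q+N-1}\qquad\forall q\ge1. \tag{13}$$

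*Proof.* For a probability vector $y$, define $w\in(0,\infty]^M$ by $w_q^{-p}=\sigma^qy_q$. Raising (11) to the power $-p$ gives
$$\sum_qb_qy_q\le\sigma\max_j\Bigl[\sum_{q\le j}b_{q-1}y_q+B_{j+N-1}y_j\Bigr].$$
By the minimax theorem for matrix games, the maximum over $j$ can be replaced by an average with weights $d_1,\dots,d_M$ that do not depend on $y$. Put $\sigma_q:=\sigma\sum_{j\ge q}d_j$. Taking for $y$ the $q$-th unit vector yields (13) for $q\le M$. For $q>M$, the left-hand side of (13) vanishes. $\square$

The first main result concerns the horizon $M=N$.

**Proposition 1.** Let $M=N$. **If**
$$\gamma^p<\frac{(N-1)^{N-1}}{N^N}, \tag{14}$$
**then** the soft minimum with weights $a_q=(1-1/N)^q$ is safe. **If** the reverse strict inequality holds, **then** no soft minimum of exponent $p$ is safe, whatever its weights.

*Proof.* For $m=1$, (12) reads $\rho^p=s+s^{1-N}\gamma^p$. With $s=1-1/N$, the condition $\rho<1$ is (14).

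Conversely, (13) gives $b_1\le(\sigma-\sigma_2)b_N$, and $b_q\le\sigma_2b_{q-1}$ for $2\le q\le N$. The weights are not all zero, so $b_1>0$. Therefore
$$1\le(\sigma-\sigma_2)\sigma_2^{N-1}\le\sigma^N\frac{(N-1)^{N-1}}{N^N}.$$
Since $\sigma^N=\gamma^{-p}$, the claim follows. $\square$

**Remark 2.** Condition (14) holds whenever $p\ln(1/\gamma)\ge1+\ln N$. A perturbation argument would ask for much more. The weighted hard minimum $\min_q\gamma^{-q/N}w_q$ satisfies (8) with $\rho=\gamma^{1/N}$, and smoothing changes it by a factor of up to $N^{1/p}$. Paying this factor at every step requires $p\ln(1/\gamma)>N\ln N$.

A smaller exponent can be compensated by a longer horizon. The next result gives the rate of exchange.

**Proposition 2.** For $p>0$, let $M^*(p)$ be the least horizon for which some soft minimum of exponent $p$ is safe. **Then** $M^*(p)$ is finite and
$$-\frac{3N}2\ \le\ M^*(p)-\frac{N\lambda_N}{p\ln(1/\gamma)}\ \le\ N. \tag{15}$$
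Safe geometric weights exist whenever $\lfloor M/N\rfloor\,p\ln(1/\gamma)>\lambda_N$.

*Proof.* Write $\varepsilon:=p\ln(1/\gamma)$ and suppose that $m\varepsilon>\lambda_N$. Let $\tau$ attain the minimum in (6) for $\nu=N$, and put $s:=e^{(\tau/m-\varepsilon)/N}$. Since $\tau\le\lambda_N$, one has $s<1$. In (12),
$$D=\sum_{i=1}^me^{\tau i/m}\ge m\int_0^1e^{\tau t}\,dt=\frac m{\psi(\tau)}.$$
Consequently,
$$p\ln\rho\le\frac{\tau/m-\varepsilon}N+\frac{\psi(\tau)}m=\frac{\lambda_N-m\varepsilon}{mN}<0,$$
and Corollary 1 applies. The choice $M=N(\lfloor\lambda_N/\varepsilon\rfloor+1)$ gives the upper bound in (15). The lower bound, which must cover all weights, is derived from Lemma 4 in Appendix A. $\square$

The last result shows that no other aggregator does much better.

**Proposition 3.** **If** $F$ is a safe aggregator, **then** $M\ge N$ and the following statements hold.

1. If $M=N$, there is $c\in(0,\infty)$ such that $\gamma c\min_qw_q\le F(w)\le c\min_qw_q$ for all $w$.
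2. If $F$ has sharpness at most $p$, then
$$p\,(M+N-1)\ln(1/\gamma)\ \ge\ \tfrac12N\lfloor\log_2N\rfloor. \tag{16}$$
In particular, no convex aggregator is safe, whatever its horizon.
3. If $F$ has sharpness at most $p$, then some soft minimum with the same horizon and exponent $17p$ is safe.

*Proof.* Only (11) is used. Let $\delta:=\gamma^{1/N}$. For an integer $k\le M$, let $P_k$ be the vector whose $q$-th entry is $\delta^q$ if $q\le k$ or $q\equiv k\pmod N$, and $\infty$ otherwise. Comparing entries in (10) shows that
$$T_jP_k\ge\delta P_{\min\{j,k\}-1}.$$
By (11), it follows that $F(P_k)\ge\delta F(P_l)$ for some $l\in\{0,\dots,k-1\}$ when $k\ge1$, and for $l=k-1$ when $k\le0$. Iterating gives
$$F(P_{-i})\le\delta^{-(M+i)}F(P_M)<\infty,\qquad i=0,\dots,N-1. \tag{17}$$
If $M<N$, all entries of $P_0$ are infinite, which contradicts (17).

*Item 1.* Put $c:=F(\infty,\dots,\infty,1)$. For $M=N$, condition (11) implies
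$$F(w)\ge\min\{\gamma cw_1,\ F(w_2,\dots,w_N,\infty)\}.$$
Applying this $N$ times gives the lower bound, and hence $c<\infty$. With $w_1=\infty$, the same inequality shows that moving a single finite entry to the left does not increase $F$. Thus $F(w)\le F(\infty,\dots,w_q,\dots,\infty)\le cw_q$ for each $q$. Vectors with zero entries follow by continuity.

*Item 2.* For a nonempty set $I$ of residues modulo $N$, let $w^I$ have $q$-th entry $\delta^q$ if the residue of $q$ lies in $I$, and $\infty$ otherwise. Put $g(I):=\ln F(w^I)$, and let $I_0$ be the set of all residues. Monotonicity and (17) give
$$g(I)\le g(I_0)+\frac{M+N-1}N\ln(1/\gamma). \tag{18}$$

Split $I$ into two nonempty parts $I_1$ and $I_2$. Replace the infinite entries of $w^I$ by $K$, multiply the entries belonging to $I_1$ by $e^t$, and let $\varphi(t)$ be the logarithm of the resulting value of $F$. Monotonicity gives $\varphi(t)\le g(I_2)$. Together with homogeneity, it also gives $\varphi(-t)\le g(I_1)-t$. The sharpness bound gives
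$$\varphi(t)+\varphi(-t)+pt^2/4\ge2\varphi(0).$$
Letting $K\to\infty$, one obtains
$$g(I_1)+g(I_2)\ge2g(I)+t-pt^2/4\qquad\forall t>0.$$

By (18), this excludes $p=0$. Taking $t=2/p$ shows that $g$ exceeds $g(I)$ by at least $1/(2p)$ on one of the two parts. Starting from $I_0$ and splitting as evenly as possible, this step can be performed $\lfloor\log_2N\rfloor$ times. Comparison with (18) yields (16).

*Item 3.* With $m=\lfloor M/N\rfloor\ge1$, one has $M+N-1<3mN$. By (16),
$$17pm\ln(1/\gamma)>\tfrac{17}6\lfloor\log_2N\rfloor>4\ln2\,\lfloor\log_2N\rfloor\ge2\ln(N+1)\ge\lambda_N.$$
Proposition 2 then applies. $\square$

By item 1, at the shortest possible horizon the minimum used in [1] is forced, up to scaling and a factor $\gamma$.

## 4 Implementation issues

**Form of the problem.** With geometric weights, solving (7) amounts to maximizing $\sum_qs^qJ_q^{-p}$. Once the accumulated stage cost is appended to the state, this is a fixed-horizon problem with an additive criterion. It is as smooth as the data wherever the first predicted state is nonzero.

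**Tuning.** For $M=N$, one may take
$$s=1-\frac1N,\qquad p\ge\frac{1+\ln N}{\ln(1/\gamma)},\qquad 0<z<\frac\gamma C\Bigl(\frac1\rho-1\Bigr),$$
with $\rho$ given by (12). The overshoot affects only $z$.

**Inexact optimization.** The problem is nonconvex, but the proof of Lemma 1 uses optimality only to compare with two candidates. The bound on $L$ in (9) therefore holds for any solver whose output is admissible and no worse than both the shifted sequence and a concatenation of contracting sequences. At $k=0$, only the second comparison is needed.

**Log-sum-exp.** The usual smoothing
$$F_\theta(w)=-\theta^{-1}\ln\sum_qa_qe^{-\theta w_q},\qquad a_q\ge0,\quad\sum_qa_q=1,$$
is not homogeneous. It is not safe for any fixed $\theta>0$, weights or horizon. Indeed, $F_\theta(tw)/t\to\sum_qa_qw_q$ as $t\downarrow0$, and this linear aggregator violates (11) by the proof of Proposition 3. Multiply all values of the resulting graph in Lemma 3 by a small $t$. The strict inequalities then hold for $F_\theta$, which creates a nonzero closed-loop equilibrium near the origin. Applying log-sum-exp to the logarithms of the stopping costs instead leads to (5).

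## 5 Illustrative example

Take $N=2$ and $\gamma=1/2$. Apply Lemma 2, with $\mathbb G=[-2,2]$, to the following graph, where the marked successor is listed first.

| Value of $W=x^2$ | Successors |
|---|---|
| $1$ | $0.25,\ 1,\ 2$ |
| $0.25$ | $3$ |
| $3$ | $0$ |
| $2$ | $0.249$ |
| $0.249$ | $0$ |

For small $r$, Assumption 2 holds with $C=13$. The plant also satisfies the assumptions of [1], with stage cost bound $\bar L=4$. In particular, every state near the origin reaches it in one step.

The two-stage procedure of [1] first finds the instant $\ell^\ddagger\le N$ of the deepest achievable contraction. It then minimizes
$$z_k\Phi(x,\mathbf u,\ell^\ddagger)+\alpha\min_{1\le\ell\le\ell^\ddagger}W(\mathbf x_\ell^{\mathbf u}(x)).$$
The internal state $z_k$ is reduced only when $W(x_k)\le z_k$. Choose $x_0=1$, $z_0=1/2$ and $\alpha=100$, which exceeds the required value $2N\bar L/(1-\gamma)=32$. The possible predictions from $x_0$ are as follows.

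| Predicted values of $W$ | Second-stage cost divided by $\alpha$ |
|---|---|
| $(1,\ 1)$ | $1.01$ |
| $(1,\ 2)$ | $1.015$ |
| $(1,\ 0.25)$ | $0.25625$ |
| $(0.25,\ 3)$ | $0.26625$ |
| $(2,\ 0.249)$ | $0.260245$ |

The first stage selects $\ell^\ddagger=2$ because of the last row. The second stage then selects the third row, whose first move keeps $x=1$. Since $W(1)>z_0$, the internal state does not change either, and the closed loop stays at $x=1$ forever. Thus Proposition 2 of the preprint [1] does not hold as stated. The example concerns only the two-stage procedure, and not the free-horizon formulation of [1].

Now use (7) with the same relative weight $z=z_0/\alpha=1/200$, and with $M=2$, $p=4$ and $s=1/4$. Then $\rho=2^{-1/4}$ and $\kappa=1.13$, so $\kappa\rho<0.96$. By Corollary 1, the closed loop converges exponentially from all of $\mathbb G$. At $x=1$, the sum $\sum_qs^qJ_q^{-p}$ exceeds $62$ for the fourth row and is below $17$ for the others. The trajectory is $1,\ 1/2,\ \sqrt3,\ 0$, so the controller goes through the overshoot.

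For an idea of the trade-off under a weak contraction, take $N=3$ and $\gamma=0.95$. At $M=3$, the critical exponent is about $37.2$. For $p=4$, Proposition 2 gives $36\le M^*(4)\le42$.

## 6 Conclusion and future work

Under Assumptions 1 and 2, the integer horizon of contraction-based NMPC can be replaced by a soft minimum over a fixed horizon that does not depend on the overshoot. The critical exponent has been found for the horizon $N$, and the critical horizon has been found to within $3N/2$ steps for every exponent. Convex aggregators fail at every horizon, and no aggregator improves on the sharpness of soft minima by more than a constant factor.

The equality cases in Corollary 1 and Proposition 1 have not been decided. Geometric weights give the best threshold when $M=N$, and also when $N=2$ and $M$ is even (Appendix A). Whether they do so for every multiple of $N$ remains open. It would also be useful to know how the thresholds improve when the overshoot is bounded in advance.

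## Appendix A. Proof of the lower bound in Proposition 2

Let (5) be safe, and take $\sigma_q$ from Lemma 4. Since $p\ln(1/\gamma)=N\ln\sigma$, the claim is
$$M\ge\frac{\lambda_N}{\ln\sigma}-\frac{3N}2. \tag{A.1}$$
Using $B_{q-1}=b_{q-1}+B_{q+N-1}$, rewrite (13) as
$$b_q\le\sigma_qB_{q-1}-\sigma_{q+1}B_{q+N-1}. \tag{A.2}$$
The inequality $\coth t\ge1/t$, for $t>0$, will be used in the form
$$\frac1{\sigma-1}\ge\frac1{\ln\sigma}-\frac12. \tag{A.3}$$

### Case $N=2$

Multiply (A.2) by $B_q$ and sum over $q\ge1$. The right-hand side telescopes to $\sigma B_0B_1=\sigma B_1B_2$. Put $S:=B_1+B_2=\sum_qb_q>0$. The Cauchy–Schwarz inequality gives
$$\frac{S^2}4+\frac{S^2}{2M}\le\frac12\Bigl(B_1^2+B_2^2+\sum_qb_q^2\Bigr)=\sum_qb_qB_q\le\sigma B_1B_2\le\frac{\sigma S^2}4.$$
Hence $\sigma\ge1+2/M$. Together with (A.3) and $\lambda_2=2$, this proves (A.1).

For even $M$, this threshold is exact: the choice $s=1/\sigma$ in (12) gives $\rho^p=(1+2/M)/\sigma$.

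### Case $N\ge3$

Admissible sequences can be prolonged, so trailing zero weights can be dropped without changing the feedback. Assume therefore that $b_M>0$. Then (13) with $q=M$ gives $\sigma_M>0$. Put
$$S_q:=\sum_{l\ge q}b_l=\sum_{l=q}^{q+N-1}B_l,\qquad \nu:=\sum_{i=0}^{N-1}\sigma^{-i}\in(1,N).$$
Note that $S_q>0$ for $1\le q\le M$.

*Step 1: reduction to a scalar recursion.* Since $b_q=B_q-B_{q+N}$ and $\sigma_{q+1}\ge\sigma_{q+N}$, inequality (A.2) implies
$$B_q-\sigma_qB_{q-1}\le B_{q+N}-\sigma_{q+N}B_{q+N-1}.$$
The right-hand side vanishes for large $q$. Iterating gives $B_q\le\sigma_qB_{q-1}$ for all $q\ge1$.

Apply this to the indices $q+1,\dots,q+N-1$. It follows that $S_q\ge\nu B_{q+N-1}$ always, and that $S_q\ge NB_{q+N-1}$ when $\sigma_{q+1}\le1$. Define
$$\Lambda(s):=\begin{cases}(s-1)/N&\text{if }s\le1,\\ (s-1)/\nu&\text{if }s\ge1.\end{cases}$$
Its slope is at least $1/N$ everywhere and equals $1/\nu$ above $1$. Whether $\sigma_{q+1}\le1$ or $\sigma_{q+1}>1$, inequality (13) therefore gives
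$$b_q\le\sigma_qb_{q-1}+[\Lambda(\sigma_q)-\Lambda(\sigma_{q+1})]S_q.$$

For $1\le q\le M$, set $\zeta_q:=\Lambda(\sigma_{q+1})+b_q/S_q$. The last inequality reads
$$\sigma_q\,b_{q-1}/S_q\ge\zeta_q-\Lambda(\sigma_q).$$
Using $\sigma_{M+1}=0$, $b_0=0$ and $S_{q-1}=S_q+b_{q-1}$, one obtains
$$\zeta_M=1-\frac1N,\qquad \zeta_1\le\frac{\sigma-1}\nu,\qquad \zeta_{q-1}\ge\Theta(\sigma_q,\zeta_q)\quad(2\le q\le M), \tag{A.4}$$
where
$$\Theta(s,\xi):=\Lambda(s)+\frac h{s+h},\qquad h:=\max\{\xi-\Lambda(s),0\}.$$

The map $\Theta$ is nondecreasing in $\xi$. Moreover, for $0<s\le1$ and $0\le\xi\le1$, put $\eta:=(1-s)/N$. Then
$$\Theta(s,\xi)-\Theta(1,\xi)=\eta\Bigl[\frac{1+N\xi}{(1+\xi)(1+\xi-(N-1)\eta)}-1\Bigr]\ge0, \tag{A.5}$$
because $1+N\xi\ge(1+\xi)^2$ for $N\ge3$.

*Step 2: comparison with a differential equation.* For $\xi>0$ and $\tau\ge0$, let
$$v(\xi,\tau):=h(h+\tau),\qquad h:=\max\{\xi-\tau/\nu,0\}.$$
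Put $T:=M+1$. Define a nondecreasing function $\tau(t)$ on $(0,T]$ by $\tau(t)=0$ on $(0,2]$ and
$$\tau(t)=\max\{\sigma_q-1,0\}\quad\text{on }(M+2-q,\ M+3-q],\qquad q=M,\dots,2.$$
Let $\xi(t)$ solve $\dot\xi=-v(\xi,\tau(t))$, with $\xi(t)=1/t$ on $(0,2]$. This solution is positive and nonincreasing.

Consider a unit interval on which $\tau$ is constant, with initial value $\xi_0$ and corresponding $h_0$. If $h_0>0$, then $y=1/h$ obeys $\dot y=1+\tau y$, so its final value is at least $(1+\tau)/h_0+1$. The final value of $\xi$ is therefore at most $\Theta(1+\tau,\xi_0)$. If $h_0=0$, the same bound holds because $\xi$ remains at $\xi_0\le\tau/\nu$.

Now $\zeta_M\ge1/2=\xi(2)$, and $\xi(t)\le1/2$ for $t\ge2$. If $\zeta_q\ge\xi_0:=\xi(M+2-q)$ for some $q\ge2$, then (A.4) and (A.5) give
$$\zeta_{q-1}\ge\Theta(\sigma_q,\xi_0)\ge\Theta(\max\{\sigma_q,1\},\xi_0)\ge\xi(M+3-q).$$
By backward induction,
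$$\sigma-1\ge\nu\zeta_1\ge\nu\,\xi(T). \tag{A.6}$$

*Step 3: reduction to a constant $\tau$.* This step is a simple instance of the ironing argument for monotonicity constraints [10]. Put
$$c:=\max\Bigl\{0,\frac{\nu(\nu-2)}{2(\nu-1)}\Bigr\}.$$
For fixed $\xi$, the function $v(\xi,\cdot)$ is a concave quadratic on $[0,\nu\xi]$ and vanishes beyond. It is nondecreasing on $[0,c\xi]$ and nonincreasing on $[c\xi,\infty)$.

Since $\tau(t)$ is nondecreasing and $c\xi(t)$ is nonincreasing, all $t,t'\in(0,T]$ satisfy
$$\min\{\tau(t),c\xi(t)\}\le\max\{\tau(t'),c\xi(t')\}.$$
Hence the number $\bar\tau:=\sup_t\min\{\tau(t),c\xi(t)\}$ lies between $\tau(t)$ and $c\xi(t)$ for every $t$. It follows that $v(\xi(t),\tau(t))\le v(\xi(t),\bar\tau)$.

Put $y:=1/(\xi-\bar\tau/\nu)$. This function is positive for small $t$ and tends to $0$ as $t\downarrow0$. As long as $\xi>\bar\tau/\nu$, it satisfies $\dot y\le1+\bar\tau y$, so Gronwall's inequality gives $y(t)\le t/\psi(\bar\tau t)$. In particular, $\xi$ never reaches $\bar\tau/\nu$, and
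$$\nu T\xi(T)\ge\bar\tau T+\nu\psi(\bar\tau T)\ge\lambda_\nu.$$
Combined with (A.6), this proves
$$(M+1)(\sigma-1)\ge\lambda_\nu. \tag{A.7}$$

*Step 4: from $\nu$ to $N$.* The function $e^{\tau/2}\psi(\tau)=(\tau/2)/\sinh(\tau/2)$ is decreasing on $[0,\infty)$. Hence
$$N\psi\bigl(\tau+2\ln(N/\nu)\bigr)\le\nu\psi(\tau),$$
and so $\lambda_N\le\lambda_\nu+2\ln(N/\nu)$. The arithmetic–geometric mean inequality gives $\nu\ge N\sigma^{-(N-1)/2}$. Therefore
$$\lambda_\nu\ge\lambda_N-(N-1)\ln\sigma.$$
Also $\lambda_\nu\le\nu\le N$, by taking $\tau=0$ in (6). Inequalities (A.7) and (A.3) now yield
$$M+1\ge\frac{\lambda_\nu}{\ln\sigma}-\frac{\lambda_\nu}2\ge\frac{\lambda_N}{\ln\sigma}-(N-1)-\frac N2,$$
which is (A.1). $\square$
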